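**Highlights**

Claude

*Autonomous unpublished manuscript*

- At small fixed tolerances, a worst-case Expected Shortfall regret certificate needs $\Theta(n^{k^*})$ long-only audits, for an explicit integer $k^*$.
- Any fixed allowance for short positions in the audits reduces this to $\Theta(n)$.
- A sharp Helly-type inequality bounds the diversification that $k$-asset checks can miss.

# How Many Audit Portfolios Does an Expected Shortfall Regret Certificate Need?

**Abstract**

A risk engine that reproduces true Expected Shortfall differences on enough audit portfolios can be certified to have small regret. We determine how many audits this takes in the worst case over engines, when the library may be designed for the engine. Decisions are long-only portfolios of $n$ assets, returns lie in $[-1,1]$, the tail probability is $p\le1/2$, and the regret target is $\varepsilon\in(0,2)$. For every sufficiently small fixed positive tolerance, the smallest long-only library has $\Theta(n^{k^*})$ portfolios as $n\to\infty$, where
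$$k^*=\left\lfloor\frac{\log p}{\log(1-\varepsilon/2)}\right\rfloor+1 .$$
If audits may hold any fixed positive amount in short positions, the answer is $\Theta(n)$. Up to a factor $\log n$, the same counts are necessary and sufficient to find a portfolio with expected regret $\varepsilon$ by adaptive audits with no engine. The exponent comes from a sharp inequality: if Expected Shortfall is additive on every $k$ assets, no long-only portfolio has a diversification benefit above $2(1-p^{1/k})$.

*Keywords:* Expected Shortfall, model validation, audit design, regret certificate, Helly-type theorem

## 1. Introduction

Fan (n.d.) validates Expected Shortfall (ES) engines by comparing their risk differences with validation estimates on a pre-specified library of audit portfolios. A Lipschitz argument turns agreement on the library into a regret bound on the whole feasible set. That paper also gives a two-asset example in which agreement at the pure-asset portfolios fails to identify the optimizer.

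These results leave a wide gap. Auditing the $n$ assets separately is insufficient, while the Lipschitz argument requires exponentially many audits on the simplex. The argument also leaves two freedoms unused: the library may depend on the trained engines, and a regret bound does not require the engine to be accurate everywhere. We ask for the smallest library once both freedoms are used.

For returns in $[-1,1]$ and tail probability $p\le1/2$, the answer is governed by the thresholds
$$\varepsilon_k=2(1-p^{1/k}),\qquad k=1,2,\dots$$
We establish four results.

(i) If ES is additive on every $k$ assets, the diversification benefit of any long-only portfolio is at most $\varepsilon_k$. The constant is sharp, and the inequality is stable under approximate additivity around any background position.

(ii) At a sufficiently small tolerance that does not depend on $n$, certifying regret $\varepsilon$ on the simplex takes $\Theta(n^{k^*})$ long-only audits in the worst case. Here $k^*$ is the least $k$ with $\varepsilon_k<\varepsilon$. For $\varepsilon\le1$, the exponent remains of order $\log(1/p)/\varepsilon$ at every fixed positive tolerance up to $\varepsilon^2/144$.

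(iii) If the audits, but not the decision, may contain small short positions, then $\Theta(n)$ audits are necessary and sufficient at small fixed tolerances.

(iv) The same exponents govern adaptive auditing without an engine. The long-only upper bound also extends to validation-calibrated minimax regret over a fixed number of engines.

The closest validation results use Lipschitz nets (Fan, n.d.; Bounja et al., 2026). A routine application of Maurey's sampling argument (Pisier, 1981) improves such nets to exponent $O(\log(1/p)/\varepsilon^2)$; see Remark 2.1. The exponent found here is asymptotic to $2\log(1/p)/\varepsilon$ for small $\varepsilon$, and it is exact.

The problem is also related to convex optimization from erroneous function values (Singer and Vondrák, 2015; Belloni et al., 2015; Li and Risteski, 2016; Pasechnyuk-Vilensky et al., 2023). That literature asks how the error must shrink with the dimension for polynomially many queries to suffice on general convex classes. We keep the error fixed and find the degree of the polynomial for ES. Our lower bound uses that literature's method of hiding a random optimizer.

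Result (i) builds on Wang and Zitikis (2021), who show that ES is additive exactly for losses sharing a tail event. It resembles the dimension-free Helly theorems of Adiprasito et al. (2020), whose Euclidean rate is $k^{-1/2}$; see Ivanov and Kadets (2026) for Banach spaces. Tail events give the rate $1/k$ with an exact constant.

Section 2 defines audit complexity, and Section 3 proves the Helly-type inequality. Sections 4 and 5 construct the libraries. Section 6 proves the lower bound, Section 7 assembles the main theorem, and Section 8 discusses limitations.

## 2. Portfolio environment and audit complexity

### 2.1. Risk functions

Let $\ell=-R\in[-1,1]^n$ be the vector of asset losses, with $n\ge2$. A general return bound is handled by rescaling. Fix $p\in(0,1/2]$ and put $L=\log(1/p)$. We write $\mathbb E$ for expectation over $\ell$ and $\mathbf E$ for expectation over auxiliary sampling. Let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the simplex with vertices $e_1,\dots,e_n$.

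A *tail weight* is a random variable $w\in[0,1]$ with $\mathbb Ew=p$. The ES function of the law of $\ell$ is
$$g(z)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1p\mathbb E(z^\top\ell-\zeta)_+\Big\}=\max_w\frac1p\mathbb E[w\,z^\top\ell],\qquad z\in\mathbb R^n \tag{2.1}$$
(Rockafellar and Uryasev, 2002; Föllmer and Schied, 2016). The minimum is attained at the left $(1-p)$-quantile $\zeta(z)$ of $z^\top\ell$, which is 1-Lipschitz in $\|\cdot\|_1$. Put $Y_z=z^\top\ell-\zeta(z)$. Jensen's inequality under the density $w/p$ gives
$$g(z)\le\lambda^{-1}\big(L+\log\mathbb Ee^{\lambda z^\top\ell}\big),\qquad\lambda>0. \tag{2.2}$$

Let $\mathcal E_n$ be the class of all such ES functions. Its convex hull $\mathcal F_n$ contains all engines and their convex aggregations. Every $f\in\mathcal F_n$ is sublinear and 1-Lipschitz in $\|\cdot\|_1$. For a nonempty compact convex feasible set $\mathcal X\subseteq\Delta_n$, write
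$$v_f=\min_{\mathcal X}f,\qquad r_f(x)=f(x)-v_f .$$

### 2.2. Audits and certificates

Audits with short budget $s\in[0,1]$ belong to
$$\mathcal A_s=\Big\{b\in\mathbb R^n:\mathbf 1^\top b=1,\ \sum_i(-b_i)_+\le s\Big\},$$
so that $\mathcal A_0=\Delta_n$. Following Fan (n.d.), agreement on a finite library $\mathcal B$ is measured modulo a common shift:
$$d_{\mathcal B}(f,g)=\max_{\mathcal B}(f-g)-\min_{\mathcal B}(f-g).$$

**Definition 2.1** (Audit complexity). Let $\mathcal X=\Delta_n$.

(a) A pair $(\mathcal B,\hat x)$ with $\hat x\in\mathcal X$ is an *$(\varepsilon,\delta)$-certificate* for $f$ if every $g\in\mathcal E_n$ with $d_{\mathcal B}(f,g)\le\delta$ satisfies $r_g(\hat x)\le\varepsilon$. Let $J_s(n,\varepsilon,\delta)$ be the least $J$ such that every $f\in\mathcal F_n$ has a certificate with at most $J$ audits in $\mathcal A_s$.

(b) An *engine-free procedure* chooses audits in $\mathcal A_s$ adaptively, possibly at random, and observes each $g(b)$ with an arbitrary error of size at most $\delta/2$. It then outputs $\hat x\in\mathcal X$. Let $J_s^{\rm ad}(n,\varepsilon,\delta)$ be the least audit budget with which some procedure guarantees $\mathbf Er_g(\hat x)\le\varepsilon$ for all $g\in\mathcal E_n$.

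For $\varepsilon\in(0,2)$, define
$$k^*=\min\{k\ge1:\varepsilon_k<\varepsilon\}=\left\lfloor\frac{\log p}{\log(1-\varepsilon/2)}\right\rfloor+1 .$$

### 2.3. Two sampling bounds

**Lemma 2.1** (Maurey's bound). *Let $i_1,\dots,i_K$ be independent random indices and $Z=\sum_t(e_{i_t}-\mathbf Ee_{i_t})$. Then $\mathbf Ef(\pm Z)\le\sqrt{2LK}$ for every $f\in\mathcal F_n$.*

*Proof.* It suffices to treat $f\in\mathcal E_n$. For fixed $\ell$, Hoeffding's lemma gives $\mathbf Ee^{\pm\lambda Z^\top\ell}\le e^{K\lambda^2/2}$. By (2.2) and Jensen's inequality, $\mathbf Ef(\pm Z)\le L/\lambda+K\lambda/2$. Optimize over $\lambda$. $\square$

**Remark 2.1.** Two baselines are useful for comparison.

The certificate of Fan (n.d.) contains the term $4h$, where $h$ is the covering radius of the library in $\|\cdot\|_1$. A ball of radius $h$ in the affine hull of $\Delta_n$ is a translate of $\frac h2(\Delta_n-\Delta_n)$. Its volume is at most $(2h)^{n-1}\operatorname{vol}\Delta_n$ (Rogers and Shephard, 1957). Hence $4h\le\varepsilon$ forces at least $(2/\varepsilon)^{n-1}$ audits on the simplex.

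Alternatively, audit all averages of $K$ vertices, with repetition allowed. Lemma 2.1 and Jensen's inequality bound the oscillation of $f-g$ on $\Delta_n$ by $d_{\mathcal B}(f,g)+2\sqrt{2L/K}$. This uses $n^{O(L/\varepsilon^2)}$ audits.

**Lemma 2.2** (Dimension-free sampling of increments). *Let $f\in\mathcal F_n$, let $\mu$ be a finitely supported law on $\mathbb R^n$, and let $x_1,\dots,x_N$ be independent with law $\mu$. Put $G(x,u)=f(x+u)-f(x)$. For every $\rho>0$,*
$$\mathbf E\sup_{\|u\|_1\le\rho}\Big|\frac1N\sum_{l=1}^NG(x_l,u)-\int G(x,u)\,d\mu(x)\Big|\le\frac{36\rho}{pN^{1/4}} .$$

*Proof.* By homogeneity and the triangle inequality, assume $\rho=1$ and $f\in\mathcal E_n$. Then $G=\min_{|t|\le1}G_t$, where
$$G_t(x,u)=t+\frac1p\,\mathbb E\int_0^{u^\top\ell-t}\mathbf 1\{Y_x+a>0\}\,da .$$
Since $G_t$ is $(1/p)$-Lipschitz in $t$, restricting $t$ to a suitable $m$-point grid changes $G$ by at most $1/(pm)$.

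For a function class $\mathcal H$, let $\mathfrak R(\mathcal H)=\mathbf E\sup_{h\in\mathcal H}\frac1N\sum_l\varsigma_lh(x_l)$, with independent uniform signs $\varsigma_l$. For fixed $t$,
$$\mathfrak R\big(\{G_t(\cdot,u)\}_u\big)\le\frac1{pN}\,\mathbb E\int_{-2}^2\mathbf E\Big|\sum_l\varsigma_l\mathbf 1\{Y_{x_l}+a>0\}\Big|\,da\le\frac4{p\sqrt N}.$$
Composition with a 1-Lipschitz function does not increase $\mathfrak R$, and each expected one-sided uniform deviation is at most $2\mathfrak R$ (Ledoux and Talagrand, 1991). Because $\min(a,b)=(a+b-|a-b|)/2$, the class of grid minima has $\mathfrak R\le4m/(p\sqrt N)$.

Each one-sided deviation for $G$ therefore has mean at most $2/(pm)+8m/(p\sqrt N)$. Both deviations are nonnegative, since $G(\cdot,0)=0$. Add them and take $m=\lceil N^{1/4}\rceil$. $\square$

## 3. Diversification hidden from $k$-asset audits

### 3.1. Selecting a tail weight

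**Lemma 3.1.** *Let $\gamma\ge0$, and let $\pi_+,\pi_-\in[0,1]$ be random variables with*
$$\mathbb E(1-\pi_+)^k\ge1-p-\gamma,\qquad\mathbb E(1-\pi_-)^k\ge p-\gamma,\qquad\mathbb E[\pi_+\pi_-]\le\gamma .$$
*Then some tail weight $w$ satisfies*
$$\mathbb E[(1-w)\pi_++w\pi_-]\le p(1-p^{1/k})+\gamma+\sqrt\gamma .$$

*Proof.* Put $\psi(u)=u(1-u^{1/k})$. We first show that if $u\in(0,1)$, $X\in[0,1]$ and $\mathbb E(1-X)^k\ge u-\gamma$, then
$$\lambda u-\mathbb E(\lambda-X)_+\le\psi(u)+\gamma,\qquad\lambda\in[0,1]. \tag{3.1}$$
Let $c=(1-\lambda)^k$. If $c\ge u$, then $\lambda u\le\psi(u)$ and (3.1) holds. If $c<u$, convexity gives
$$(1-X)^k\le c+\frac{1-c}\lambda(\lambda-X)_+ .$$
Taking expectations and using $\lambda\le1-c$, we bound the left side of (3.1) by $\gamma+(1-u)\lambda c/(1-c)$. With $t=1-\lambda$, the ratio $\lambda c/(1-c)$ equals $(t^{-1}+\dots+t^{-k})^{-1}$, read as $0$ at $t=0$. It increases in $t$ and equals $\psi(u)/(1-u)$ at $t=u^{1/k}$. This proves (3.1).

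Apply (2.1) to the variable $\pi_+-\pi_-$. For some $\lambda\in[-1,1]$,
$$\min_w\mathbb E[(1-w)\pi_++w\pi_-]=\lambda p+\mathbb E\min\{\pi_+,\pi_--\lambda\}. \tag{3.2}$$
If $\lambda\ge0$, then $\min\{\pi_+,\pi_--\lambda\}\le\sqrt{\pi_+\pi_-}-(\lambda-\pi_-)_+$. By (3.1), the value (3.2) is at most $\psi(p)+\gamma+\sqrt\gamma$.

If $\lambda<0$, the value equals $|\lambda|(1-p)+\mathbb E\min\{\pi_-,\pi_+-|\lambda|\}$. The same argument bounds it by $\psi(1-p)+\gamma+\sqrt\gamma$.

Finally, $\psi''$ is nondecreasing, so $\psi(u)-\psi(1-u)$ is concave on $[0,1/2]$. It vanishes at both endpoints, and hence $\psi(1-p)\le\psi(p)$. $\square$

### 3.2. A stable Helly-type inequality

For $I=(i_1,\dots,i_k)\in[n]^k$, put $e_I=\frac1k\sum_le_{i_l}$. At a background position $x\in\mathbb R^n$, define the mean incremental risk and the additivity gap by
$$\sigma_f(x,I)=\frac1k\sum_lf(x+e_{i_l})-f(x),\qquad D_f(x,I)=\frac1k\sum_lf(x+e_{i_l})-f(x+e_I).$$
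Convexity gives $D_f\ge0$. We write $I\sim y^{\otimes k}$ when the indices are independent with law $y\in\Delta_n$.

**Theorem 3.1** (Hidden diversification). *Let $g\in\mathcal E_n$, $x\in\mathbb R^n$, $y\in\Delta_n$ and $\tau\in(0,1]$. For $I\sim y^{\otimes k}$,*
$$\mathbf E\sigma_g(x,I)\le g(y)+\varepsilon_k+\tau+\frac{8k}{p^2\tau^2}\,\mathbf ED_g(x,I).$$

*Proof.* For $k=1$, an optimal tail weight for $e_i$ gives $\mathbb E\ell_i\ge pg(e_i)-(1-p)$. Hence
$$\sigma_g(x,i)\le g(e_i)\le\mathbb E\ell_i+2(1-p).$$
Average over $i\sim y$ and use $\mathbb Ey^\top\ell\le g(y)$.

Now let $k\ge2$. For a tail weight $w$, put $\Psi_w(t)=\max\{(1-w)t,-wt\}$. Since $\mathbb Ew=p$,
$$g(z)=\frac1p\mathbb E[w\,z^\top\ell]+\frac1p\mathbb E\Psi_w(Y_z)\qquad\text{for all }z. \tag{3.3}$$
Set $\rho=p\tau/2$ and define
$$A_i=\{Y_{x+e_i}>\rho\},\quad B_i=\{Y_{x+e_i}<-\rho\},\quad\pi_+=\sum_iy_i\mathbf 1_{A_i},\quad\pi_-=\sum_iy_i\mathbf 1_{B_i}.$$

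*Step 1: increments.* We have $|Y_{x+e_i}-Y_x|\le2$. Considering $A_i$, $B_i$ and the remaining event separately gives
$$\Psi_w(Y_{x+e_i})-\Psi_w(Y_x)\le\rho+2(1-w)\mathbf 1_{A_i}+2w\mathbf 1_{B_i}.$$
Subtract (3.3) at $x$ from (3.3) at $x+e_i$, and average over $i\sim y$. For every tail weight $w$,
$$\mathbf E\sigma_g(x,I)\le g(y)+\frac\tau2+\frac2p\,\mathbb E[(1-w)\pi_++w\pi_-]. \tag{3.4}$$

*Step 2: additivity.* Let $w_I$ be an optimal tail weight for $x+e_I$, and put $A_I=\bigcup_lA_{i_l}$ and $B_I=\bigcup_lB_{i_l}$. By (3.3),
$$D_g(x,I)=\frac1{kp}\sum_l\mathbb E\Psi_{w_I}(Y_{x+e_{i_l}})\ge\frac\rho{kp}\,\gamma_I,\qquad\gamma_I:=\mathbb E[(1-w_I)\mathbf 1_{A_I}+w_I\mathbf 1_{B_I}].$$
The definition of $\gamma_I$ implies
$$\mathbb P(A_I)\le p+\gamma_I,\qquad\mathbb P(B_I)\le1-p+\gamma_I,\qquad\mathbb P(A_{i_1}\cap B_{i_2})\le\gamma_I .$$
Averaging over the independent indices yields the three hypotheses of Lemma 3.1, with $\gamma=(2k/\tau)\,\mathbf ED_g(x,I)$.

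*Step 3: conclusion.* Insert the weight from Lemma 3.1 into (3.4). The result follows from
$$\frac2p(\gamma+\sqrt\gamma)\le\frac\tau2+\frac{4\gamma}{p^2\tau}.\qquad\square$$

**Corollary 3.1** (Sharp diversification bound). *Suppose $g\in\mathcal E_n$ satisfies $g(\sum_le_{i_l})=\sum_lg(e_{i_l})$ for every $I\in[n]^k$. Then*
$$\sum_iy_ig(e_i)-g(y)\le2(1-p^{1/k}),\qquad y\in\Delta_n .$$
*No smaller constant works for all $n$.*

*Proof.* Take $x=0$ and let $\tau\downarrow0$. For sharpness, let the losses be independent, equal to $1$ with probability $p^{1/k}$ and to $-1$ otherwise. Every long-only portfolio of at most $k$ assets has ES equal to $1$. The ES of the equal-weight portfolio tends to $2p^{1/k}-1$ as $n\to\infty$. $\square$

## 4. From local probes to regret certificates

Theorem 3.1 bounds the risk of an unaudited portfolio $y$ from below by a linear combination of auditable risks. We now show how to select backgrounds that make such a bound useful for all $y$ simultaneously.

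### 4.1. Definition

A *probe of order $k$* in $\mathcal A_s$ consists of a compact set $\mathcal Z\subset\mathbb R^n$ of backgrounds and a finite sum
$$\phi_f(x,I)=\sum_ac_af\big(x+u_a(I)\big),\qquad u_a(I)=\sum_{l=1}^k\omega_{al}e_{i_l}.$$
We require $\sum_ac_a=0$ and $\sum_{a,l}c_a\omega_{al}=1$. We also require every position $x+u_a(I)$ with $x\in\mathcal Z$ to have the form $tb$, with $b\in\mathcal A_s$ and $0\le t\le t_{\max}$. The numbers $c_a$, $\omega_{al}$ and $t_{\max}$ must not depend on $n$.

The *amplification* of the probe is $\kappa=t_{\max}\sum_a|c_a|$, which is at least $1$. The Lipschitz property gives $|\phi_f|\le B:=\sum_{a,l}|c_a\omega_{al}|$.

For a law $\nu$ on $[n]^k$, put $y_\nu=\mathbf E_\nu e_I$. The probe has *bias* $\eta$ and *slack* $\tau>0$ if the following hold.

**(P1)** For all $g\in\mathcal E_n$, $x\in\mathcal Z$ and $y\in\Delta_n$, we have $\mathbf E_{I\sim y^{\otimes k}}\phi_g(x,I)\le g(y)+\eta$.

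**(P2)** For every law $\nu$ on $[n]^k$, there is a finitely supported law $\mu_\nu$ on $\mathcal Z$ such that $\mathbf E_{\mu_\nu\otimes\nu}\phi_f(x,I)\ge f(y_\nu)-\tau$ for all $f\in\mathcal F_n$.

### 4.2. Probe-to-regret transfer

The argument is modeled on accuracy certificates built from averaged subgradients (Nemirovski et al., 2010). It also uses sampling of mixed strategies (Lipton and Young, 1994) and multiplicative weights for games (Freund and Schapire, 1999).

**Theorem 4.1** (Transfer). *Consider a probe of order $k$ in $\mathcal A_s$ with bias $\eta$, slack $\tau$ and amplification $\kappa$. There is a constant $C$, independent of $n$, $f$ and $\mathcal X$, for which the following hold.*

*(a) For every $f\in\mathcal F_n$ and compact convex $\mathcal X\subseteq\Delta_n$, there is $\mathcal B_f\subset\mathcal A_s$ with $|\mathcal B_f|\le Cn^k$ such that*
$$r_g(b)\le r_f(b)+\eta+2\tau+\kappa\,d_{\mathcal B}(f,g)$$
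*for all $g\in\mathcal E_n$, all libraries $\mathcal B\supseteq\mathcal B_f$, and all $b\in\mathcal B\cap\mathcal X$.*

*(b) Some engine-free procedure with at most $Cn^k\log n$ audits has expected regret at most $\eta+2\tau+\kappa\delta$ on $\Delta_n$.*

*Proof.* (a) Apply the minimax theorem to the compact convex sets $\{\nu:y_\nu\in\mathcal X\}$ and $\operatorname{conv}\{\phi_f(x,\cdot):x\in\mathcal Z\}$. By (P2), a single finitely supported law $\mu$ satisfies $\mathbf E_{\mu\otimes\nu}\phi_f\ge v_f-\tau$ whenever $y_\nu\in\mathcal X$.

Since $\sum_ac_a=0$, the probe is a linear combination of increments $f(x+u_a(I))-f(x)$. Take $N=\lceil(36B/(p\tau))^4\rceil$. Lemma 2.2 provides $x_1,\dots,x_N\in\mathcal Z$ whose average probe is within $\tau$ of its $\mu$-mean for every $I$. Hence
$$\frac1N\sum_{t=1}^N\mathbf E_{I\sim y^{\otimes k}}\phi_f(x_t,I)\ge v_f-2\tau,\qquad y\in\mathcal X. \tag{4.1}$$
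Let $\mathcal B_f$ consist of all nonzero positions $x_t+u_a(I)$, normalized to total weight one.

Put $d=d_{\mathcal B}(f,g)$, and choose $c$ with $|f-g-c|\le d/2$ on $\mathcal B$. Homogeneity and the two coefficient identities give
$$|\phi_f(x_t,I)-\phi_g(x_t,I)-c|\le\kappa d/2 .$$
Apply (4.1) and (P1) at a minimizer $y$ of $g$ to obtain $v_g\ge v_f-c-\eta-2\tau-\kappa d/2$. Subtract this from $g(b)\le f(b)-c+d/2$ and use $\kappa\ge1$.

(b) Run exponential weights on the $n^k$ tuples. In round $t$, with current law $\nu_t$, draw $x_t\sim\mu_{\nu_t}$. Use $O(n^k)$ audits to estimate every $\phi_g(x_t,I)$ within $\kappa\delta/2$. Clip the estimates to $[-B,B]$ and use them as losses.

Over $N$ rounds, on every loss sequence, the algorithm's average loss exceeds that of the best tuple by at most $B\sqrt{2k\log n/N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This is at most $\tau$ for some $N=O(\log n)$. Compare with $y^{\otimes k}$, where $y$ minimizes $g$. By (P1),
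$$\frac1N\sum_t\mathbf E_{I\sim\nu_t}\phi_g(x_t,I)\le v_g+\eta+\tau+\kappa\delta .$$
By (P2), the $t$-th summand has conditional mean at least $g(y_{\nu_t})-\tau$ given the earlier rounds. Output $\hat x=\frac1N\sum_ty_{\nu_t}$ and use convexity. $\square$

## 5. Three probes

Fix $\tau\in(0,1]$. Given $\nu$, write $y=y_\nu$, and let $Z_t$ be a sum of $t$ independent vertices with law $y$.

### 5.1. Long-only audits with the exact exponent

**Proposition 5.1** (Additivity probe). *Let $\Lambda=8k/(p^2\tau^2)$ and $K=\lceil18L\Lambda^2/\tau^2\rceil$. There is a probe of order $k$ in $\mathcal A_0$ with bias $\varepsilon_k+\tau$, slack $\tau$ and amplification $2\Lambda K$.*

*Proof.* Take $\mathcal Z=\{x\ge0:\mathbf 1^\top x\le K-1\}$, $t_{\max}=K$, and
$$\phi_f=\sigma_f-\Lambda D_f=\Lambda[f(x+e_I)-f(x)]-(\Lambda-1)\sigma_f .$$
The coefficient identities hold, the absolute coefficients sum to $2\Lambda$, and (P1) is Theorem 3.1.

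For (P2), let $x=Z_t$ with $t$ uniform on $\{0,\dots,K-1\}$. The mean of $\sigma_f$ depends on $\nu$ only through $y$. Telescoping and Lemma 2.1 give
$$\mathbf E\sigma_f=\frac1K\mathbf Ef(Z_K)\le f(y)+\sqrt{2L/K}. \tag{5.1}$$

For $t\ge1$, let $\xi_t$ be a subgradient of $f$ at $Z_t$. By sublinearity, $\xi_t^\top z\le f(z)$ for all $z$, with equality at $Z_t$. Thus
$$t\,\xi_t^\top y\ge f(Z_t)-f(Z_t-ty).$$
Jensen's inequality and Lemma 2.1 give $\mathbf E\xi_t^\top y\ge f(y)-\sqrt{2L/t}$. For $t=0$, let $\xi_0$ be a subgradient at $y$. It is also a subgradient at $0$, and $\xi_0^\top y=f(y)$. Averaging over $t$,
$$\mathbf E[f(x+e_I)-f(x)]\ge\mathbf E\xi_t^\top y\ge f(y)-2\sqrt{2L/K}. \tag{5.2}$$
Combining (5.1) and (5.2) gives $\mathbf E\phi_f\ge f(y)-3\Lambda\sqrt{2L/K}\ge f(y)-\tau$. $\square$

### 5.2. Audits with short positions

**Proposition 5.2** (Removal probe). *Let $s>0$ and $K=\lceil2L/\tau^2\rceil$. There is a probe of order $1$ in $\mathcal A_s$ with bias $0$, slack $\tau$ and amplification $2K(1+1/s)$.*

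*Proof.* Put $m=K(1+1/s)$ and take
$$\phi_f(x,i)=f(x)-f(x-e_i),\qquad\mathcal Z=\{my'-z:y'\in\Delta_n,\ z\ge0,\ \mathbf 1^\top z\le K-1\}.$$
Every position has net weight in $[K/s,m]$ and short weight at most $K$, so its normalization lies in $\mathcal A_s$. For any $y'\in\Delta_n$, convexity and subadditivity give
$$\mathbf E_{i\sim y'}\phi_g(x,i)\le g(x)-g(x-y')\le g(y'),$$
which is (P1).

For (P2), let $x=my-Z_t$ with $t$ uniform on $\{0,\dots,K-1\}$. Since $f(my-Z_K)\le(m-K)f(y)+f(Ky-Z_K)$, telescoping and Lemma 2.1 give
$$\mathbf E\phi_f=\frac{f(my)-\mathbf Ef(my-Z_K)}K\ge f(y)-\sqrt{2L/K}.\qquad\square$$

**Remark 5.1.** The average risk released by removing an asset drawn from $y$ is at most $g(y)$. The average risk created by adding one can be much larger. A long-only audit cannot remove an asset that its background does not hold, and the additivity gaps are needed to compensate for this.

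### 5.3. Long-only audits at larger tolerances

The next lemma uses entropic smoothing (Nesterov, 2005), the stability of logistic Hessians (Bach, 2010), and Lindeberg's replacement method.

**Lemma 5.1** (Three-for-two comparison). *For $g\in\mathcal E_n$, $x\in\mathbb R^n$, $y\in\Delta_n$ and $j\ge1$,*
$$\mathbf Eg(x+Z_{3j})\le\mathbf Eg(x+2Z_j)+jg(y)+70(1+L).$$

*Proof.* Put $\theta=70$ and
$$H(z)=\min_\zeta\Big\{\zeta+\frac\theta p\,\mathbb E\log\big(1+e^{(z^\top\ell-\zeta)/\theta}\big)\Big\}.$$
The minimizer is the unique $\zeta$ for which $w_z=(1+e^{-(z^\top\ell-\zeta)/\theta})^{-1}$ has mean $p$. With $\mathsf h$ the binary entropy, $H(z)=\frac1p\mathbb E[w_zz^\top\ell+\theta\mathsf h(w_z)]$. Since $\log(1+e^t)\ge t_+$ and $\mathbb E\mathsf h(w_z)\le\mathsf h(p)\le p(1+L)$,
$$g\le H\le g+\theta(1+L). \tag{5.3}$$
Implicit differentiation gives
$$u^\top\nabla^2H(z)u=\frac1{p\theta}\min_{c\in\mathbb R}\mathbb E\big[w_z(1-w_z)(u^\top\ell-c)^2\big].$$
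Moving $z$ by $v$ moves the minimizing $\zeta$ by at most $\|v\|_1$. Hence $w_z(1-w_z)$, and with it the Hessian form, changes by a factor between $e^{-2\|v\|_1/\theta}$ and $e^{2\|v\|_1/\theta}$.

Fix $z$, and let $Q=\mathbf E(Z_1-y)^\top\nabla^2H(z+3y)(Z_1-y)\ge0$. The centered vectors $Z_3-3y$ and $2(Z_1-y)$ have norms at most $6$ and $4$. Taylor's formula at $z+3y$ yields
$$\mathbf EH(z+Z_3)-H(z+3y)\le\tfrac32e^{12/\theta}Q\le2e^{-8/\theta}Q\le\mathbf EH(z+2Z_1+y)-H(z+3y).$$
The middle inequality holds because $e^{2/7}<4/3$. Replacing $j$ independent triples one at a time gives $\mathbf EH(x+Z_{3j})\le\mathbf EH(x+2Z_j+jy)$. Apply (5.3) and subadditivity. $\square$

**Proposition 5.3** (Thinning probe). *Let $j=\lceil70(1+L)/\tau\rceil$ and $K=\lceil1/\tau\rceil$. There is a probe of order $3j$ in $\mathcal A_0$ with bias $\tau$, slack $\tau$ and amplification $6K$.*

*Proof.* Split $I\in[n]^{3j}$ into $j$ triples. Let $U=\sum_le_{i_l}$. Choose one vertex uniformly and independently from each triple, and let $V$ be twice their sum. Take
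$$\phi_f(x,I)=\frac1j\big(f(x+U)-\mathbf E[f(x+V)\mid I]\big),\qquad\mathcal Z=\{x\ge0:\mathbf 1^\top x\le3j(K-1)\}.$$
Here $t_{\max}=3jK$, the absolute coefficients sum to $2/j$, and Lemma 5.1 gives (P1).

For (P2), let $(U_t,V_t)_{t\le K}$ be independent copies of $(U,V)$ under $\nu$, with sums $\bar U$ and $\bar V$. Take $x=\sum_{l<t}U_l+\sum_{l>t}V_l$ with $t$ uniform on $[K]$. Telescoping gives $jK\,\mathbf E\phi_f=\mathbf E[f(\bar U)-f(\bar V)]$.

Conditionally on the tuples, $\bar V-\frac23\bar U$ is twice a sum of $jK$ independent centered vertices. Lemma 2.1 gives $\mathbf Ef(\bar V)\le\frac23\mathbf Ef(\bar U)+2\sqrt{2LjK}$. Since $\mathbf Ef(\bar U)\ge3jKf(y)$,
$$\mathbf E\phi_f\ge f(y)-\sqrt{8L/(jK)}\ge f(y)-\tau.\qquad\square$$

## 6. Why smaller libraries fail

**Proposition 6.1** (Hidden sleeve). *Fix $\varepsilon\in(0,2)$ and $\delta\in(0,1]$. Let $k=k^*$ if $s=0$, and $k=1$ if $s>0$. There is $c>0$ such that $J_s\ge cn^k$ and $J_s^{\rm ad}\ge cn^k$ for all large $n$.*

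*Proof.* If $k=1$, put $a=1$. Otherwise define $a\in(0,1)$ by $(1-a)^{k-1}=p(1-\delta/8)$, so that $2a>\varepsilon_{k-1}\ge\varepsilon$. In both cases $\gamma:=2a-\varepsilon>0$. Fix an integer $m\ge k$ with $\sqrt{2L/m}\le\gamma/4$.

For $S\subset[n]$ with $|S|=m$, define a law as follows. Assets outside $S$ have loss $1$. Assets in $S$ have independent losses, equal to $-1$ with probability $a$ and to $1$ otherwise. Let $g_S$ be its ES function.

By (2.2) and Hoeffding's lemma, the equal-weight portfolio on $S$ has risk at most $1-2a+\gamma/4$. Every $x\in\Delta_n$ has risk at least $1-2\sum_{i\in S}x_i$. Therefore
$$r_{g_S}(x)\ge\varepsilon+\frac{3\gamma}4-2\sum_{i\in S}x_i . \tag{6.1}$$

Call $i$ *heavy* in an audit $b$ if $|b_i|>\delta/(8m)$. Say that $b$ *exposes* $S$ if $S$ contains at least $k$ heavy indices. We claim that
$$|g_S(b)-1|\le\delta/2\quad\text{whenever }b\text{ does not expose }S. \tag{6.2}$$
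If $k=1$, then $|b^\top\ell-1|\le\delta/4$ surely. If $k\ge2$, then $b$ is long-only, so $0\le1-b^\top\ell\le2$. With probability at least $p(1-\delta/8)$, all heavy assets in $S$ have loss $1$, and then $1-b^\top\ell\le\delta/4$. Some tail weight puts at least a fraction $1-\delta/8$ of its mass on this event. Hence $0\le1-g_S(b)\le\delta/4+2\delta/8$, which proves (6.2).

Now choose $S$ uniformly. An audit has at most $8m(1+2s)/\delta$ heavy indices, so it exposes $S$ with probability at most
$$\pi=\left(\frac{8m^2(1+2s)}{\delta n}\right)^k .$$
Consider $J\le\gamma/(8\pi)$ audits and a portfolio $\hat x$, jointly independent of $S$. Let $E$ be the event that no audit exposes $S$. The right side of (6.1) is at most $2$. Thus, for $n\ge8m/\gamma$,
$$\mathbf E[r_{g_S}(\hat x)\mathbf 1_E]\ge\varepsilon+\frac{3\gamma}4-\frac{2m}n-2J\pi>\varepsilon . \tag{6.3}$$

For certificates, use the one-scenario engine $f(z)=\mathbf 1^\top z$. By (6.2) and (6.3), some $S$ satisfies both $d_{\mathcal B}(f,g_S)\le\delta$ and $r_{g_S}(\hat x)>\varepsilon$.

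For an engine-free procedure, answer $1$ to audits that do not expose $S$, and answer truthfully otherwise. These answers are admissible by (6.2). Apply (6.3) to the run in which every answer is $1$. That run is independent of $S$ and coincides with the actual run on $E$, so the expected regret exceeds $\varepsilon$ for some $S$.

In both settings, more than $\gamma/(8\pi)$ audits are necessary. $\square$

## 7. Audit complexity of Expected Shortfall regret

### 7.1. Main theorem

**Theorem 7.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $p\in(0,1/2]$, $\varepsilon\in(0,2)$ and $\delta>0$, and let $n\to\infty$. Implied constants may depend on $p,\varepsilon,\delta$ and $s$.*

*(a) If $\delta\le c_0\,p^6(\varepsilon-\varepsilon_{k^*})^9/((k^*)^3L)$, then*
$$\boxed{J_0(n,\varepsilon,\delta)=\Theta\big(n^{k^*}\big)}$$
*and $J_0^{\rm ad}$ is $\Omega(n^{k^*})$ and $O(n^{k^*}\log n)$.*

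*(b) If $s\in(0,1]$ and $\delta\le c_0s\varepsilon^3/L$, then $J_s=\Theta(n)$, and $J_s^{\rm ad}$ is $\Omega(n)$ and $O(n\log n)$.*

*(c) If $\delta\le\varepsilon^2/144$, then $J_0$ and $J_0^{\rm ad}$ are $\Omega(n^{k^*})$ and $O(n^{k'}\log n)$, where $k'=3\lceil280(1+L)/\varepsilon\rceil$. For $\varepsilon\le1$, both $k^*$ and $k'$ are within absolute constant factors of $L/\varepsilon$.*

*Proof.* Proposition 6.1 gives the lower bounds. For the upper bounds, apply Theorem 4.1 and add a minimizer $\hat x$ of $f$ to $\mathcal B_f$. It suffices to arrange $\eta+2\tau+\kappa\delta\le\varepsilon$.

For (a), use Proposition 5.1 with $k=k^*$ and $\tau=(\varepsilon-\varepsilon_{k^*})/4$. Then $\kappa\le38L\Lambda^3/\tau^2$. For (b), use Proposition 5.2 with $\tau=\varepsilon/3$. Then $\kappa\le12L/(s\tau^2)$. For (c), use Proposition 5.3 with $\tau=\varepsilon/4$. Then $\kappa\le9/\tau$. With $c_0$ small enough, each hypothesis on $\delta$ gives $\kappa\delta\le\tau$, as required.

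The last assertion follows from $L\ge\log2$ and from $\varepsilon/2\le-\log(1-\varepsilon/2)\le\varepsilon$ for $\varepsilon\le1$. $\square$

For 95% ES, the regret targets $\varepsilon=1$, $0.5$, $0.2$ and $0.1$ give $k^*=5$, $11$, $29$ and $59$. With short positions in the audits, the exponent is $1$ in each case.

### 7.2. Validation-calibrated minimax regret

We recall the procedure of Fan (n.d.). Engines $f_1,\dots,f_M\in\mathcal E_n$ are aggregated as $f_q=\sum_mq_mf_m$ for $q\in\Delta_M$. Let $\hat g$ be the empirical ES function of $T$ i.i.d. validation observations, independent of the engines, whose law has ES function $g\in\mathcal E_n$. For a pre-specified library of $J$ long-only audits, put
$$e_T=\frac2p\sqrt{\frac{\log(2J/\beta)}{2T}},\qquad\widehat{\mathcal Q}=\{q:d_{\mathcal B}(f_q,\hat g)\le\delta+2e_T\},\qquad\widehat V=\min_{x\in\mathcal X}\max_{q\in\widehat{\mathcal Q}}r_{f_q}(x).$$
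Theorem 4.1 of that paper, applied on $\Delta_n$, shows that with probability at least $1-\beta$ every $q\in\widehat{\mathcal Q}$ satisfies $d_{\mathcal B}(f_q,g)\le\delta+4e_T$.

**Corollary 7.1** (Certificate without a coverage term). *Let $\varepsilon\in(0,2)$, and let $\mathcal X\subseteq\Delta_n$ be compact and convex. There are $\delta_1=\delta_1(p,\varepsilon)>0$ and a library $\mathcal B\subset\Delta_n$ of at most $C(M,p,\varepsilon)\,n^{k^*}$ audits, chosen before validation, with the following property. If $\delta+4e_T\le\delta_1$, then with probability at least $1-\beta$ either $\widehat{\mathcal Q}$ is empty or a portfolio $\hat x\in\mathcal B\cap\mathcal X$ determined by $\widehat{\mathcal Q}$ satisfies*
$$r_g(\hat x)\le\widehat V+\varepsilon .$$

*Proof.* Use Proposition 5.1 with $k=k^*$ and $\tau=(\varepsilon-\varepsilon_{k^*})/6$, and put $\delta_1=\tau/\kappa\le\tau$. Let $\mathcal N$ be a finite net of $\Delta_M$ of radius $\delta_1/2$ in $\|\cdot\|_1$. Let $\mathcal B$ contain $\mathcal B_{f_q}$ for each $q\in\mathcal N$. For each nonempty $\mathcal N'\subseteq\mathcal N$, also include a minimizer over $\mathcal X$ of $\max_{q\in\mathcal N'}r_{f_q}$.

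After validation, let $\mathcal N'$ consist of the net points within $\delta_1/2$ of $\widehat{\mathcal Q}$, and let $\hat x$ be the corresponding stored minimizer. Moving $q$ by $\delta_1/2$ changes regrets and audit discrepancies by at most $\delta_1$. On the validation event, every $q\in\mathcal N'$ therefore satisfies $r_{f_q}(\hat x)\le\widehat V+\tau$ and $d_{\mathcal B}(f_q,g)\le2\delta_1$. Theorem 4.1(a) gives $r_g(\hat x)\le\widehat V+\varepsilon_{k^*}+6\tau$. $\square$

For $\delta\le\delta_1/2$ and fixed $M$, $p$ and $\varepsilon$, the sample-size condition holds with $T=O(\log(n/\beta))$.

## 8. Limitations and conclusion

### 8.1. Scope of the bounds

The results are asymptotic in the number of assets. Their constants are large, and the tolerance in Theorem 7.1(a) is far too small for practical use. We do not determine the largest tolerance at which the exponent equals $k^*$, and we do not claim that the libraries of Theorem 4.1(a) can be computed efficiently. When $\mathcal X\ne\Delta_n$, the audits may violate the additional constraints defining $\mathcal X$.

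The lower bound is a worst-case statement, and particular engines may have smaller certificates. It concerns procedures that see only audit-level ES values with arbitrary bounded errors. It does not apply to an analyst who optimizes directly on asset-level validation returns.

### 8.2. Conclusion

At small fixed tolerances, the worst-case cost of a long-only regret certificate rises by one power of $n$ each time the regret target falls to a threshold $2(1-p^{1/k})$. The obstruction is a group of assets in which every $k$ members share a tail event although the group as a whole diversifies. Theorem 3.1 shows that no worse obstruction exists. Audit portfolios are hypothetical, so they need not obey the investor's short-sale constraint, and relaxing it for the audits reduces the library to linear size.

## References

Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T., 2020. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry* 64, 233–258.

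Bach, F., 2010. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 384–414.

Belloni, A., Liang, T., Narayanan, H., Rakhlin, A., 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions, in: *Conference on Learning Theory*.

Bounja, K., Achchab, B., Sakat, A., 2026. One-sided certification of surrogate near-minimizers: Exact worst-case envelopes under strong convexity and smoothness. arXiv:2604.05678.

Cesa-Bianchi, N., Lugosi, G., 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Fan, Z., n.d. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Manuscript.

Föllmer, H., Schied, A., 2016. *Stochastic Finance*, 4th ed. De Gruyter.

Freund, Y., Schapire, R.E., 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 79–103.

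Ivanov, G., Kadets, V., 2026. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093.

Ledoux, M., Talagrand, M., 1991. *Probability in Banach Spaces*. Springer.

Li, Y., Risteski, A., 2016. Algorithms and matching lower bounds for approximately-convex optimization, in: *Advances in Neural Information Processing Systems*, pp. 4745–4753.

Lipton, R.J., Young, N.E., 1994. Simple strategies for large zero-sum games with applications to complexity theory, in: *ACM Symposium on Theory of Computing*.

Nemirovski, A., Onn, S., Rothblum, U.G., 2010. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35, 52–78.

Nesterov, Y., 2005. Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 127–152.

Pasechnyuk-Vilensky, D., Pavlov, I., Takáč, M., Gasnikov, A., 2023. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, revised version.

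Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Rogers, C.A., Shephard, G.C., 1957. The difference body of a convex body. *Archiv der Mathematik* 8, 220–233.

Singer, Y., Vondrák, J., 2015. Information-theoretic lower bounds for convex optimization with erroneous oracles, in: *Advances in Neural Information Processing Systems*, pp. 3204–3212.

Wang, R., Zitikis, R., 2021. An axiomatic foundation for the Expected Shortfall. *Management Science* 67, 1413–1429.
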